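# Worst-case bounds for extended formulations of single-shape partition polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-shape partition polytope is the convex hull of the vectors of part-sums obtained by splitting a list of real numbers into $p$ parts of prescribed sizes. Gao, Hwang, Li and Rothblum described it by $2^p-2$ inequalities. We determine, in the worst case and up to factors polynomial in $p$, how far auxiliary variables can shorten this description. For every shape the answer is $\sqrt{\min\{d,\sigma\}}$, where the list has at most $d$ distinct values and the part sizes have $\sigma$ distinct nonzero subset sums. Over all shapes and lists it is $2^{p/2}$. If only the face lattice or the normal fan is to be retained, it is $2^{p/3}$. In particular, ties in the list can produce face lattices all of whose realizations need exponentially many inequalities.

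**Key words.** partitions – polytopes – extended formulations – normal equivalence – nonnegative rank

## 1. Introduction

Many partitioning problems assign numbers to groups and judge an assignment by the group totals. Linear programming applies to such problems once the convex hull of the attainable totals has been described, and it is natural to ask how short a description can be.

Let numbers $\theta^1\le\dots\le\theta^n$ be split into $p$ parts of sizes $n_1,\dots,n_p$. The convex hull $P^\theta$ of the resulting vectors of part-sums is a *single-shape partition polytope*. Gao, Hwang, Li and Rothblum [9] described $P^\theta$ by one equation and $2^p-2$ inequalities. They also proved that $P^\theta$ has the normal fan of the standard permutahedron when the $\theta^i$'s are distinct. With ties, they found a quadrilateral which is not combinatorially equivalent to the permutahedron of any vector. We examine how far these results can be taken. Our measure is the *extension complexity* $\operatorname{xc}(P)$, the least number of inequalities in a linear system whose solution set projects onto $P$.

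Our first result (Theorems 1 and 2) concerns the polytope itself. Fix the part sizes, let $\sigma$ be the number of their distinct nonzero subset sums, and let $\theta$ range over the lists with at most $d$ distinct values. We show that

$$\sqrt{\min\{d,\sigma\}-1}\ \le\ \max_\theta\ \operatorname{xc}(P^\theta)\ \le\ p^{O(1)}\sqrt{\min\{d,\sigma\}}\,. \tag{1}$$

So, up to polynomial factors, the number of inequalities in [9] can always be reduced to its square root, and in general no further. An explicit extremal instance splits $\sqrt1,\sqrt2,\dots,\sqrt n$ into parts of sizes $1,2,4,\dots,2^{p-1}$.

Two other upper bounds were available. The polytope $P^\theta$ is a projection of a transportation polytope (see, e.g., [6]), which gives $pd$ inequalities after equal values are merged. It is also a projection of the permutahedron of $\theta$, which gives $O(n\log n)$ by results of Goemans [11] and of Kaibel and Pashkovich [15]. Neither improves on $2^p-2$ for the instance above.

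Square-root lower bounds were obtained by Rothvoß [22] for 0–1 and matroid polytopes, by Fiorini, Rothvoß and Tiwary [8] for polygons, and by Padrol [20] for generic realizations. The left side of (1) adapts the parameter counts of [8,20]. Matching constructions are harder to find. Kwan, Sauermann and Zhao [17] gave them for cyclic polygons and for random polytopes of fixed dimension, building on Shitov [23]. Black, Hertrich, Kober and Loho [5] gave one for all polygons after the addition of a Minkowski summand. The right side of (1) holds in every dimension, with no assumption on the spacing of the data and no added summand.

Our second result (Theorems 3 and 4) concerns normal and combinatorial equivalence. For distinct $\theta^i$'s, [9] and [11] give a polytope normally equivalent to $P^\theta$ with extension complexity $O(p\log p)$. With ties, we show that *every* polytope combinatorially equivalent to $P^\theta$ may need $\Omega(2^{p/3})$ inequalities. The exponent is exact: every $P^\theta$ is normally equivalent to a partition polytope of the same shape with extension complexity at most $p^{O(1)}2^{p/3}$. The closest precedent for the lower bound is the count of Hrubeš and Talebanfard [14] for polytopes separating subsets of the cube, where their lower and upper exponents are $1/3$ and $1/2$.

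Section 2 collects notation and quoted results. The theorems are stated in Sect. 3, applied to concave costs in Sect. 4, and proved in Sect. 5.

## 2. Preliminaries: partitions, polytopes and extensions

A *shape* is a list of positive integers $n_1,\dots,n_p$ with sum $n$. We always assume $p\ge2$. The *binary shape* has $n_j=2^{j-1}$. Write $[p]=\{1,\dots,p\}$, and for $I\subseteq[p]$ put

$$n_I=\sum_{j\in I}n_j,\qquad \theta_{(I)}=\sum_{i=1}^{n_I}\theta^i,\qquad x(I)=\sum_{j\in I}x_j .$$

The numbers $n_I$ are the *subset sums* of the shape, and $\sigma$ is the number of distinct nonzero ones. Thus $\sigma\le\min\{n,2^p-1\}$, with equality for the binary shape.

A *partition* $\pi=(\pi_1,\dots,\pi_p)$ of $\{1,\dots,n\}$ is always required to have $|\pi_j|=n_j$. It is *consecutive* if each part is an interval, in which case it orders $[p]$ from left to right. The vector $\theta_\pi$ has coordinates $\sum_{i\in\pi_j}\theta^i$, and $P^\theta$ is the convex hull of these vectors. Let $F_I=\{x\in P^\theta:x(I)=\theta_{(I)}\}$.

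Two polytopes are *combinatorially equivalent* if their face lattices are isomorphic, and *normally equivalent* if their normal fans coincide. The second property implies the first.

The next proposition comes from [9, Theorems 1, 2 and 4, Corollary 1 and Lemma 3].

**Proposition 1.** *Let $I$ and $I'$ range over the nonempty proper subsets of $[p]$.*

*(a) $P^\theta$ is defined by $x([p])=\theta_{([p])}$ and the inequalities $x(I)\ge\theta_{(I)}$. Its vertices are the $\theta_\pi$ with $\pi$ consecutive.*

*(b) If $\theta$ is not constant, then $\dim P^\theta=p-1$.*

*(c) Suppose that $|I|=1$ or $\theta^1<\theta^{n_I}$, and also that $|I|=p-1$ or $\theta^{n_I+1}<\theta^n$. Then $\dim F_I=p-2$.*

*(d) $F_I$ meets $F_{I'}$ if and only if $I$ and $I'$ are nested or $\theta^i$ is constant for $n_{I\cap I'}<i\le n_{I\cup I'}$.*

For sufficiency in (d), take a consecutive partition whose order has $I\cap I'$ and $I\cup I'$ as initial segments.

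An *extended formulation* of a polyhedron is a system of linear equations and inequalities whose solution set is mapped onto the polyhedron by an affine map. Its *size* is the number of inequalities, and $\operatorname{xc}$ denotes the least size. Extension complexity is subadditive under Minkowski sums and does not increase on passing to a face. A full-dimensional polytope of positive dimension with extension complexity $r$ is a coordinate projection of a full-dimensional polytope

$$Q=\{u\in R^v:Mu\le w\},\qquad M\in R^{r\times v},\quad v\le r-1 . \tag{2}$$

The *nonnegative rank* $\operatorname{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. A *rectangle* is the product of a set of rows and a set of columns. Nonnegative rank is subadditive both under sums and under partitions into rectangles.

**Proposition 2** (Yannakakis [27]). *Let $S$ be the matrix of values of finitely many affine functions, each nonnegative on a polyhedron $P$, at finitely many points of $P$.*

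*(a) $\operatorname{rk}_+S\le\operatorname{xc}(P)+1$.*

*(b) If $P$ is a polytope, the points include its vertices, and the functions define $P$ within its affine hull, then $\operatorname{xc}(P)\le\operatorname{rk}_+S$.*

A *threshold function* on $\{0,1\}^v$ is the indicator of a linear inequality with real coefficients. A *formula* is built from variables and negated variables by binary AND and OR operations.

**Proposition 3.** *(a) Every threshold function of $v\ge2$ variables has a formula with $v^{O(1)}$ leaves.*

*(b) If $f$ has a formula with $s$ leaves, then $f^{-1}(1)\times f^{-1}(0)$ can be partitioned into at most $s$ rectangles. For each of them, some coordinate equals $1$ throughout one side and $0$ throughout the other.*

Part (a) combines two classical facts. Integer coefficients with $O(v\log v)$ bits suffice [19], and iterated addition and comparison have circuits of logarithmic depth [26]. Part (b) is the correspondence of Karchmer and Wigderson [16].

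The last proposition is a variant of the sign-pattern counts in [1,14]. Its proof is in the Appendix.

**Proposition 4.** *The polytopes with extension complexity at most $r$ fall into $2^{O(r^3)}$ combinatorial types.*

## 3. Statement of main results

Below, $\kappa$ and $\gamma$ are positive absolute constants, as are all constants implied by $O(\cdot)$.

**Theorem 1 (Compression of the polytope).** *For every shape and every $\theta$ with at most $d$ distinct values,*

$$\operatorname{xc}(P^\theta)\le p^\kappa\sqrt{\min\{d,\sigma\}}\,.$$

The next theorem shows that the square root cannot be improved for any shape.

**Theorem 2 (Limits of compression).**

*(a) For every shape and every positive integer $d$, there is an integer list $\theta$ with at most $d$ distinct values and $\operatorname{xc}(P^\theta)\ge\sqrt{\min\{d,\sigma\}-1}$.*

*(b) For the binary shape, both $\theta^i=\sqrt i$ and $\theta^i=\sqrt{i-1}-\sqrt i$ give $\operatorname{xc}(P^\theta)\ge\gamma\,2^{p/2}/p$.*

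*Example 1.* Take the binary shape and $\theta^i=i$. For consecutive $\pi$, coordinate $j$ of $\theta_\pi$ is $n_j(n_j+1)/2+n_j\sum_l n_l$, where $l$ runs over the parts preceding $j$. So $P^\theta$ is a translate of the sum of the segments $n_jn_l[e^j,e^l]$, $j<l$, where $e^j$ is the $j$-th unit vector. Its extension complexity is at most $p(p-1)$. Replacing $i$ by $\sqrt i$ preserves the normal fan [9, Corollary 2], but raises the extension complexity to $2^{p/2}$ up to polynomial factors. □

The example suggests choosing the simplest polytope with a given normal fan. In the worst case, this freedom turns the square root into a cube root.

**Theorem 3 (Compression of the normal fan).** *For every shape and every $\theta$ with at most $d$ distinct values, there is an integer list $\eta$ such that $P^\eta$, formed with the same shape, is normally equivalent to $P^\theta$ and*

$$\operatorname{xc}(P^\eta)\le p^\kappa\min\{d,\sigma\}^{1/3}.$$

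**Theorem 4 (Face lattices that force large formulations).** *For $2\le d\le2^p$, there are a shape with $p$ parts and an integer list $\theta$ with at most $d$ distinct values such that every polytope combinatorially equivalent to $P^\theta$ has extension complexity at least $\gamma d^{1/3}$.*

Taking $d=2^p$ gives the two exponents.

**Corollary 1.** *Let $P$ range over the single-shape partition polytopes with $p$ parts. Then*

$$\max_P\ \operatorname{xc}(P)=2^{p/2+O(\log p)}\qquad\text{and}\qquad \max_P\ \min_{P'\sim P}\ \operatorname{xc}(P')=2^{p/3+O(\log p)},$$

*where $\sim$ may denote either normal or combinatorial equivalence.*

The standard lower bound depending only on the face lattice is the rectangle covering number [7]. For these polytopes it is at most $p(p-1)$, as noted after (4) below. Theorem 4 therefore gives face lattices for which that bound is exponentially far from the truth in every realization.

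Theorems 1 and 3 count inequalities. They do not bound the size of the coefficients or the time needed to find them. We have not optimized $\kappa$, and the exact polynomial factors remain open.

## 4. An application to concave costs

Suppose that a set of items with sizes $n_1,\dots,n_p$ is to be selected, at a cost $f$ which is concave in the total size and has $f(0)=0$. The square-root costs of inventory models are a familiar case. The strongest linear relaxation of this cost is

$$E_f=\operatorname{conv}\Big\{(z,y):z\in\{0,1\}^p,\ y\ge f\Big(\sum_jn_jz_j\Big)\Big\}.$$

Put $\theta^i=f(i-1)-f(i)$. This list is nondecreasing and $\theta_{(I)}=-f(n_I)$. As is well known [18],

$$E_f=\{(z,y):z\in[0,1]^p,\ y+x^Tz\ge0\text{ for all }x\in P^\theta\}.$$

Indeed, Proposition 1(a) gives one inclusion. For the other, write $z$ as a convex combination of incidence vectors of nested sets, and take $x=\theta_\pi$ for a consecutive partition having these sets as initial segments.

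Dualizing $\max\{-x^Tz:x\in P^\theta\}$ over an extended formulation gives $\operatorname{xc}(E_f)\le\operatorname{xc}(P^\theta)+2p+1$. Conversely, evaluate $y+\theta_\pi^Tz$ at the point where $z$ is the incidence vector of $I$ and $y=f(n_I)$. The value is $\theta_\pi(I)-\theta_{(I)}$, so Proposition 2 gives $\operatorname{xc}(P^\theta)\le\operatorname{xc}(E_f)+1$. Theorems 1 and 2 now yield the following.

**Theorem 5.** *If the increments of the concave function $f$ on $\{0,\dots,n\}$ take at most $d$ values, then $\operatorname{xc}(E_f)\le p^{O(1)}\sqrt{\min\{d,\sigma\}}$. For $f(s)=\sqrt s$ and $n_j=2^{j-1}$, we have $\operatorname{xc}(E_f)\ge\gamma\,2^{p/2}/p-1$.* □

## 5. Proofs

We begin with the lower bounds. The first lemma is the parameter count of [8,20].

**Lemma 1.** *Suppose that $\theta$ is not constant and $\operatorname{xc}(P^\theta)=r$. Then there is $\xi\in R^{r^2+1}$ such that each $\theta_{(I)}$ equals $f_I(\xi)/h_I(\xi)$ with $h_I(\xi)\ne0$. Here $f_I$ and $h_I$ are integer polynomials of degree at most $r$, drawn from a finite list depending only on $p$ and $r$.*

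*Proof.* Delete the last coordinate of $P^\theta$ and represent the resulting full-dimensional polytope as in (2). Let $\xi$ consist of the entries of $M$ and $w$ and the number $\theta_{([p])}$, padded with zeros.

The minimum $\theta_{(I)}$ of $x(I)$ is attained at a vertex of $Q$. It is either a sum of coordinates of that vertex, or $\theta_{([p])}$ minus such a sum. Now apply Cramer's rule. □

*Proof of Theorem 2.* (a) Let $k=\min\{d,\sigma\}$; we may assume $k\ge2$. Choose subset sums $0=s_0<s_1<\dots<s_k=n$. Given $\alpha_1<\dots<\alpha_k$, set $\theta^i=\alpha_l$ for $s_{l-1}<i\le s_l$. Each $\alpha_l$ is then a fixed rational linear combination of the $\theta_{(I)}$'s.

By Lemma 1, the vectors $\alpha$ with $\operatorname{xc}(P^\theta)^2+1<k$ lie in the images of finitely many rational maps in fewer than $k$ variables. Hence some nonzero polynomial vanishes on all of them. No nonzero polynomial vanishes on all increasing integer vectors, which proves (a).

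(b) We use the dimension argument of Shoup and Smolensky [24]. Here $n=2^p-1$ and $r=\operatorname{xc}(P^\theta)<n$. Every integer in $\{0,\dots,n\}$ is a subset sum. So for both lists, each $\sqrt s$ with $s\le n$ is an integer combination of the $\theta_{(I)}$'s.

Let $h=\prod_{I\ne\emptyset}h_I$. Then $h(\xi)\sqrt s$ is the value at $\xi$ of an integer polynomial of degree at most $nr$. Let $\nu$ be the number of primes up to $n$. For each set $U$ of these primes,

$$h(\xi)^\nu\prod_{s\in U}\sqrt s$$

is the value at $\xi$ of an integer polynomial of degree at most $\nu nr<n^3$.

These $2^\nu$ numbers are linearly independent over the rationals, because the square roots of distinct squarefree integers are [3]. They lie in the rational span of at most $n^{3(r^2+1)}$ monomials in $\xi$. Hence $\nu\le3p(r^2+1)$. Chebyshev's estimate $\nu=\Omega(2^p/p)$ completes the proof. □

It is convenient to describe a list by its jumps. For a nonnegative vector $c=(c_1,\dots,c_{n-1})$, let $P[c]$ be the partition polytope of the list $\theta^i=\sum_{t<i}c_t$. The indices $t$ with $c_t>0$ are the *breakpoints* of $c$.

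*Proof of Theorem 4.* We may assume that $d$ is large, since otherwise any polytope of positive dimension will do for small $\gamma$. Let $q=\lfloor\log_2d\rfloor\le p$. We first use the binary shape with $q$ parts, so that $n=2^q-1$.

Let $\mathcal K$ be any family of subsets of $\{3,\dots,q\}$ containing both $\emptyset$ and $\{3,\dots,q\}$. Let $c$ be the incidence vector of

$$\{4,8,\dots,2^q-4\}\ \cup\ \{n_K+1:K\in\mathcal K\}.$$

The corresponding list has at most $2^{q-1}\le d$ values. Since $1$ and $n-2$ are breakpoints, Proposition 1 shows that the facets of $P[c]$ are exactly the $F_I$ with $\emptyset\ne I\ne[q]$.

Suppose that $I$ and $I'$ are not nested. Their facets meet exactly when no breakpoint lies strictly between $n_{I\cap I'}$ and $n_{I\cup I'}$. Unless the symmetric difference of $I$ and $I'$ is $\{1,2\}$, these numbers differ by at least $5$, and a multiple of $4$ lies strictly between them. So the non-nested pairs whose facets meet are precisely

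$$K\cup\{1\},\ K\cup\{2\}\qquad\text{with } K\subseteq\{3,\dots,q\},\ K\notin\mathcal K. \tag{3}$$

As $\emptyset\in\mathcal K$, it follows that $F_{\{j\}}$ meets $F_I$ if and only if $j\in I$. Thus, once $F_{\{1\}},\dots,F_{\{q\}}$ are identified in the abstract face lattice, the label $I$ of every facet is determined. Then (3) determines $\mathcal K$. Each combinatorial type therefore arises from at most $2^{q^2}$ families, and we obtain at least

$$2^{\,2^{q-2}-2-q^2}$$

types. By Proposition 4, one of them has extension complexity $\Omega(2^{q/3})$ in every realization.

If $q<p$, add $p-q$ parts of size one and $p-q$ copies of the largest value. The face $F_{[q]}$ of the new polytope is a copy of the old polytope. So every realization of the new face lattice has a face realizing the old one. □

We turn to the constructions. With $s_+=\max\{s,0\}$, put $g_c(s)=\sum_tc_t(s-t)_+$. The right-hand sides in the description of $P[c]$ are the numbers $g_c(n_I)$.

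**Lemma 2.** *(a) $P[c+c']=P[c]+P[c']$, and the normal fan of $P[c]$ depends only on the set of breakpoints.*

*(b) If $\theta$ has at most $d$ distinct values, then $P^\theta$ is a translate of some $P[c]$ with at most $2\min\{d,\sigma\}$ breakpoints, all of which are subset sums.*

*Proof.* (a) A linear objective is maximized by a consecutive partition that orders the parts by increasing objective coefficient. This order does not depend on $c$, so the maximum is linear in $c$. Hence $P[c]$ is a Minkowski sum of fixed polytopes with multipliers $c_t$. Its fan is the common refinement of the fans of the summands with $c_t>0$ [28, Proposition 7.12].

(b) Subtracting a constant from the list translates the polytope, so we may start from some $P[c']$ with at most $d-1$ breakpoints. Interpolate $g_{c'}$ linearly between successive subset sums. The result is convex, and by Proposition 1(a) its increments define the same polytope. Each old breakpoint gives rise to at most two new ones, and all of these are subset sums. Finally, subtract the initial slope. □

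From now on, matrices have rows indexed by sets $I\subseteq[p]$ and columns indexed by consecutive partitions $\pi$. We write $z$ for the incidence vector of $I$. Let $u^t_j$ be the number of elements of $\pi_j$ that are at most $t$, and put

$$A_t=\sum_j(n_j-u^t_j)z_j,\qquad B_t=\sum_ju^t_j(1-z_j).$$

Then $A_t-B_t=n_I-t$ and $\theta_\pi(I)=\sum_tc_tA_t$. So the matrix of slacks $\theta_\pi(I)-g_c(n_I)$ of $P[c]$ is

$$S[c]=\sum_tc_t\min\{A_t,B_t\}. \tag{4}$$

An entry is positive exactly when there are $i\notin I$, $j\in I$ and a breakpoint $t$ with $u^t_i>0$ and $u^t_j<n_j$. Each ordered pair $(i,j)$ defines one rectangle, which gives the covering bound mentioned in Sect. 3.

The next step isolates a single scale of part sizes. A set of breakpoints is *$m$-separated with $b$ blocks* if it is the union of nonempty blocks $W_1<\dots<W_b$ for which there are a number $\tau>0$ and complementary sets $H,L\subseteq[p]$ such that:

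(i) $n_j\ge\tau$ for $j\in H$, and $n_j\le\tau$ for $j\in L$;

(ii) each block $W$ has at most $m$ elements and width $\max W-\min W\le\tau/20$;

(iii) $\min W_{a+1}-\max W_a>n_L$ for $1\le a<b$.

**Lemma 3.** *For every positive integer $m$, a set of $k$ breakpoints is a disjoint union of $O(p^2)$ sets, each $m$-separated with at most $\lceil k/m\rceil$ blocks.*

*Proof.* Cut the set into $\lceil k/m\rceil$ blocks of at most $m$ successive members. To a block of width $\ell$ assign $H=\{j:n_j>20\ell\}$. At most $p+1$ sets $H$ occur.

Consider the blocks with a given $H$. Put $\tau=\min_{j\in H}n_j$, or $\tau=20n$ if $H$ is empty. Then (i) and (ii) hold, and each of these blocks has width at least $n_L/(20p)$. Number them from left to right and group them by residue modulo $20p+1$. Each group satisfies (iii). □

Fix a separated set. We treat separately the rows with each value of $q=|I\cap H|$. For such a row put $K=I\cap H$. For a column $\pi$, let $J$ consist of the first $q$ members of $H$ in the order of $\pi$. Put

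$$D=\sum_{j\in H\setminus J}z_j=\sum_{j\in J}(1-z_j). \tag{5}$$

The two sums agree on $Z=\{z\in[0,1]^p:z(H)=q\}$.

Call a matrix on these rows *elementary* if each column is given by an affine function of $z$ that is nonnegative on $Z$. By Farkas' lemma, such a function agrees on $Z$ with a nonnegative combination of the $2p$ *literals* $z_j$ and $1-z_j$. So elementary matrices have nonnegative rank at most $2p$. Call a nonnegative matrix *small* if its nonnegative rank is $p^{O(1)}$.

The next lemma uses a link between formulas and distance matrices observed by Hrubeš [12].

**Lemma 4.** *For every real $\omega$, the matrix $D-1$ is small on the rectangle $n_J\le\omega<n_K$ and on the rectangle $n_K\le\omega<n_J$.*

*Proof.* By Proposition 3, either rectangle splits into $p^{O(1)}$ rectangles, on each of which a fixed $j$ lies always in $K\setminus J$ or always in $J\setminus K$. Then a term of one of the sums in (5) is identically $1$. Deleting that term writes each column of $D-1$ as a sum of literals. □

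We now come to the main construction. As in [17,23], one family of factors is shared by all blocks, and the error caused by the sharing is absorbed by slack. Here the slack is supplied by the large parts.

**Lemma 5.** *If the breakpoints of $c$ form an $m$-separated set with $b$ blocks, then $\operatorname{rk}_+S[c]\le p^{O(1)}(b+m)$.*

*Proof.* Classify the rows by $q$ and by $\lfloor20n_{I\cap L}/\tau\rfloor$. There are $O(p^2)$ classes, so it suffices to treat one. Let $y^-$ and $y^+$ be the least and greatest values of $n_{I\cap L}$ in this class.

Say that $G\subseteq H$ is *below* a block $W$ if $n_G+y^+<\min W$, *above* it if $n_G+y^->\max W$, and *near* it otherwise. By (iii), $G$ is near at most one block. If $G$ is near $W$, then (ii) gives

$$|n_G+n_{I\cap L}-t|\le\tau/10\quad\text{for all $t\in W$ and all rows $I$ of the class.} \tag{6}$$

If $K$ is near some block, let $\rho(I)$ be the number of members of that block which are at most $n_I$. Otherwise let $\rho(I)=0$.

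Fix a block $W$. With sums over $t\in W$, put

$$\mu=\sum c_t,\qquad A=\sum c_tA_t,\qquad B=\sum c_tB_t,\qquad S_W=\sum c_t\min\{A_t,B_t\}.$$

A star will denote evaluation at $I^*=J\cup(I\cap L)$ in place of $I$. The matrices $A_t$, $B_t$, $A_t^*$ and $B_t^*$ are elementary.

For a column $\pi$, let $\alpha$ be the largest element of the parts indexed by $J$, or $0$ if $J=\emptyset$. Let $\beta+1$ be the smallest element of the parts indexed by $H\setminus J$, with $\beta=n$ if $J=H$. Call $\pi$ *centered* if $W\subseteq[\alpha-\tau/4,\ \beta+\tau/4]$.

In a centered column, for $t\in W$, we have $n_j-u^t_j\le\tau/4$ for $j\in J$ and $u^t_j\le\tau/4$ for $j\in H\setminus J$. Hence on $Z$,

$$A_t-A_t^*=\sum_{j\in H\setminus J}(n_j-u^t_j)z_j-\sum_{j\in J}(n_j-u^t_j)(1-z_j)\ \ge\ \tfrac34\tau D-\tfrac14\tau D .$$

The same bound holds for $B_t-B_t^*$. Thus, on the centered columns,

$$A-A^*-\tfrac12\mu\tau D\quad\text{and}\quad B-B^*-\tfrac12\mu\tau D\quad\text{are elementary.} \tag{7}$$

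Call a column *critical* for $W$ if it is centered and $J$ is near $W$.

*Noncritical columns.* We claim that $S_W$ is small on these columns. If $K$ is below $W$, then $S_W=A$. If $K$ is above $W$, then $S_W=B$. On the remaining rows $K$ is near $W$, and

$$S_W=A-\sum c_t(n_I-t)_+=B-\sum c_t(t-n_I)_+ .$$

The subtracted sums depend only on the row, and by (6) they are at most $\mu\tau/10$. So it suffices to split the noncritical columns into four groups such that, on these rows, $A-\mu\tau/5$ or $B-\mu\tau/5$ is small for each group.

Suppose that $\min W<\alpha-\tau/4$. Then every $t\in W$ is less than $\alpha-\tau/5$. With $i$ the last member of $J$, we have on $Z$

$$A_t\ge\tfrac15\tau\big(z_i+z(H\setminus J)\big)\ge\tfrac15\tau .$$

So $A-\mu\tau/5$ is elementary.

Suppose that $\max W>\beta+\tau/4$. With $j$ the first member of $H\setminus J$, we similarly have on $Z$

$$B_t\ge\tfrac15\tau\sum_{l\in J\cup\{j\}}(1-z_l)\ge\tfrac15\tau .$$

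So $B-\mu\tau/5$ is elementary.

The last two groups are the centered columns with $J$ below $W$ and those with $J$ above $W$. For each, $D-1$ is small by Lemma 4. By (7), so is

$$A-\tfrac15\mu\tau=\big(A-A^*-\tfrac12\mu\tau D\big)+A^*+\tfrac12\mu\tau(D-1)+\tfrac3{10}\mu\tau .$$

*Critical columns.* Let $W(r)$ consist of the $r$ smallest members of $W$, or of all members if $r>|W|$. On the critical columns define

$$U_W=\sum_{t\in W(\rho(I))}c_tB_t^*+\sum_{t\in W\setminus W(\rho(I))}c_tA_t^*,$$

and put $U_W=0$ on the other columns. We claim that $S_W-U_W$ is small on the critical columns as well.

Suppose that $K$ is near $W$. Then $W(\rho(I))=\{t\in W:t\le n_I\}$, and these are the indices for which the minimum in (4) is $B_t$. Also, $(A_t-A_t^*)-(B_t-B_t^*)=n_K-n_J$ does not depend on $t$. Therefore

$$S_W-U_W=(1-\lambda)(A-A^*)+\lambda(B-B^*),\qquad\lambda=\mu^{-1}\sum_{t\in W(\rho(I))}c_t .$$

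Since $\lambda\in[0,1]$ depends only on the row, this matrix is small by (7).

Suppose that $K$ is below $W$. Then $S_W=A$, and

$$S_W-U_W=\big(A-A^*-\tfrac12\mu\tau D\big)+\tfrac12\mu\tau(D-1)+\Big[\tfrac12\mu\tau+\sum_{t\in W(\rho(I))}c_t(n_J+n_{I\cap L}-t)\Big].$$

The first two terms are small by (7) and Lemma 4. The bracket is nonnegative by (6), since $J$ is near $W$. Its columns depend affinely on the single number $n_J$, so each is a convex combination of two extreme columns. Its nonnegative rank is thus at most $2$.

If $K$ is above $W$, the same argument applies with $B$ in place of $A$ and with the bracket

$$\Big[\tfrac12\mu\tau-\sum_{t\in W\setminus W(\rho(I))}c_t(n_J+n_{I\cap L}-t)\Big].$$

*Summing over the blocks.* We have $S[c]=\sum_W(S_W-U_W)+\sum_WU_W$. The first sum consists of $b$ small matrices. The second sum is elementary on the rows with any fixed value of $\rho$, so its nonnegative rank is at most $2p(m+1)$. □

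*Proof of Theorem 1.* By Lemma 2(b), it suffices to treat $P[c]$ with $k\le2\min\{d,\sigma\}$ breakpoints. If $k=0$, it is a point. Otherwise apply Lemma 3 with $m=\lceil\sqrt k\rceil$, and apply Lemma 5 to each resulting set. Since (4) is linear in $c$, we get $\operatorname{rk}_+S[c]\le p^{O(1)}\sqrt k$. Proposition 2(b) completes the proof. □

For Theorem 3, only the positions of the breakpoints must be retained. This is discrete information, and many bits of it can be stored in one coefficient.

Say that a polytope $Q\subseteq[0,1]^a\times R^\ell$ *computes* a map $\Phi:\{0,1\}^a\to R^\ell$ if, for each $u\in\{0,1\}^a$, the set $\{y:(u,y)\in Q\}$ equals $\{\Phi(u)\}$. The *cost* of $\Phi$ is the least extension complexity of such a polytope.

If maps with 0–1 values are wired into a circuit, then joining their systems computes the circuit, so costs are subadditive. A Boolean gate has constant cost, as it is computed by the convex hull of its graph.

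The first half of the next proof follows the splitting idea of [14]. The second half uses the fact that a Klee–Minty cube has a planar shadow retaining all its vertices [10]. We verify what we need by a telescoping quadratic, a device related to that of Pardalos and Vavasis [21].

**Lemma 6.** *Every map $\Phi:\{0,1\}^a\to\{0,1\}^\ell$ has cost $O(2^{a/2}+\ell)$.*

*Proof.* We first show that a real-valued function $f$ on $\{0,1\}^a$ has cost $O(2^{a/2})$. After an affine change, its values lie in $[0,1]$. Split the input into halves, $u=(u',u'')$. Introduce probability vectors $\lambda$ and $\nu$ on the vertices of the two corresponding cubes, with barycenters $u'$ and $u''$. For each vertex $w$ of the first cube, impose

$$\Big|\,\xi-\sum_{w'}\nu_{w'}f(w,w')\Big|\le1-\lambda_w .$$

If $u$ is a 0–1 vector, then $\lambda$ and $\nu$ are unit vectors, and the unique solution is $\xi=f(u)$.

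Next consider the system

$$y_0=0,\qquad\delta_i=1-y_{i-1}/4,\qquad|y_i|\le\delta_i\qquad(i=1,\dots,\ell). \tag{8}$$

By induction, its solutions have $|y_i|\le2$ and $\delta_i\ge1/2$. For the affine function $\psi(y)=\sum_i16^{i-\ell}(1-y_{i-1}/2)$ we have

$$\psi(y)-y_\ell^2=\sum_{i=1}^\ell16^{i-\ell}(\delta_i^2-y_i^2). \tag{9}$$

For $v\in\{0,1\}^\ell$, let $y(v)$ be the solution of (8) with $y_i=(2v_i-1)\delta_i$ for all $i$. It is the only solution with $y_\ell=y(v)_\ell$ and $\psi(y)=y(v)_\ell^2$. Indeed, (9) then forces $|y_i|=\delta_i$ for all $i$, and $y_{i-1}=4(1-|y_i|)$ recovers all coordinates from the last one.

Use the first paragraph to compute the two real numbers $y(\Phi(u))_\ell$ and $y(\Phi(u))_\ell^2$. Add (8), and equate these numbers to $y_\ell$ and $\psi(y)$. Finally, introduce output variables $v_i$ with

$$0\le v_i\le1,\qquad v_i\le\delta_i+y_i,\qquad1-v_i\le\delta_i-y_i .$$

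For a 0–1 input $u$, the unique output is $v=\Phi(u)$. □

The last lemma gives large weight to a few of the breakpoints. The use of a large multiple of a coarse summand appears in [5]. The use of a large penalty to turn a computation into a nonnegative factorization is in the spirit of [13].

**Lemma 7.** *Let $T$ be a nonempty set of breakpoints, all subset sums, which is $m$-separated with $b$ blocks. Then some nonnegative integer vector $c$ with breakpoint set $T$ has $\operatorname{rk}_+S[c]\le p^{O(1)}(\sqrt b+m)$.*

*Proof.* Call a nonnegative matrix *admissible* if its nonnegative rank is at most $p^{O(1)}(\sqrt b+m)$. Let $T_0$ consist of the least and greatest members of the blocks. Let $c^0$ and $c^1$ be the incidence vectors of $T_0$ and $T$, and write $S^0=S[c^0]$ and $S^1=S[c^1]$. We shall take $c=\Gamma c^0+c^1$ for a large integer $\Gamma$. Note that, by Theorem 1, every partition polytope with breakpoints in $T_0$ has extension complexity at most $p^{O(1)}\sqrt b$.

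For a column $\pi$ and $i\ne j$, write $i\prec j$ if some $t\in T_0$ satisfies $\min\pi_i\le t<\max\pi_j$. Put

$$V=\sum_{i\prec j}(1-z_i)z_j .$$

We first show that $p^2S^0-V$ is admissible. Let $x$ be the vertex of $P[c^0]$ given by $\pi$. If $i\prec j$, then exchanging $\min\pi_i$ and $\max\pi_j$ moves $x$ by at least one unit in the direction $e^i-e^j$. So $x+e^i-e^j\in P[c^0]$.

Fix $(i,j)$, and subtract $(1-z_i)z_j$ from those columns of $S^0$ in which $i\prec j$. On the rows with $i\notin I$ and $j\in I$, each resulting column lists slacks of a point of $P[c^0]$. On the other rows nothing changes. By Proposition 2(a), the resulting matrix is admissible. Summing over the ordered pairs and adding $pS^0$ proves the assertion.

It now suffices to prove that $CV+S^1$ is admissible for all sufficiently large $C$, since

$$S[Cp^2c^0+c^1]=C(p^2S^0-V)+(CV+S^1).$$

Fix $q$, use the notation of (5), and split the columns into two groups. We shall use the fact that a matrix is small if each column is a sum of products of two literals.

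*Case 1. Columns in which $i\prec j$ for all $i\in J$ and $j\in H\setminus J$.*

The terms of $V$ indexed by these pairs add up to $D^2$. Moreover, $D^2-D$ is the sum of $z_jz_{j'}$ over ordered pairs of distinct $j,j'\in H\setminus J$. So $V-D$ is small, and it suffices to treat $CD+S^1$.

For $G\subseteq H$, let $a(G)$ be the number of blocks $W$ with $\max W<n_G$. For $0\le a\le b$ and $0\le r\le m$, let $T(a,r)$ consist of the first $a$ blocks together with $W_{a+1}(r)$, where $W_{b+1}=\emptyset$. Let $r(I)$ be the number of members of $W_{a(K)+1}$ that are at most $n_I$. Since $n_K\le n_I\le n_K+n_L$, condition (iii) gives

$$\{t\in T:t\le n_I\}=T\big(a(K),r(I)\big).$$

Put $\Lambda_{a,r}(s)=\sum_{t\in T(a,r)}(s-t)$. Then $S^1=\sum_{t\in T}A_t-\Lambda_{a(K),r(I)}(n_I)$. Compare this with

$$U=\sum_{t\in T}A_t-\Lambda_{a(J),r(I)}(n_I).$$

On the rows with a fixed value of $r(I)$, each column of $U$ is a sum of terms $A_t$ and $B_t$. So $\operatorname{rk}_+U\le2p(m+1)$.

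For each $t\in T$ choose $I_t\subseteq[p]$ with $n_{I_t}=t$. Let $\Phi(G)$ list, for all $r$ and $j$, the binary digits of

$$|T(a(G),r)|\qquad\text{and}\qquad|\{t\in T(a(G),r):j\in I_t\}|.$$

These integers are less than $2^p$, so $\Phi(G)$ has $O(mp^2)$ bits. For each row $I$, the number $\Lambda_{a(G),r(I)}(n_I)$ is a linear function $\varphi_I$ of $\Phi(G)$. Hence

$$S^1-U=\varphi_I(\Phi(J))-\varphi_I(\Phi(K)). \tag{10}$$

We claim that $\Phi$, as a map on incidence vectors, has cost at most $p^{O(1)}(\sqrt b+m)$. Find $a(G)$ by binary search in at most $p$ steps. Each step obtains $I_t$ for $t=\max W_a$ from the binary digits of a trial index $a$, rejecting the index if $a>b$, and then tests whether $n_{I_t}<n_G$. Obtaining $I_t$ costs $O(\sqrt b+p)$ by Lemma 6. The test costs $p^{O(1)}$ by Proposition 3(a). A final use of Lemma 6 obtains $\Phi(G)$ from $a(G)$ at cost $O(\sqrt b+mp^2)$. This proves the claim.

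Let $Q$ compute $\Phi$ at this cost. For each row $I$, consider the affine function

$$(u,y)\ \mapsto\ \frac C2\Big(\sum_{j\in K}(1-u_j)+\sum_{j\in H\setminus K}u_j\Big)+\varphi_I(y)-\varphi_I(\Phi(K)).$$

At a vertex of $Q$, the expression in large parentheses is either positive or zero. If it is zero, then $u$ is the incidence vector of $K$, so $y=\Phi(K)$ and the function vanishes. There are finitely many rows and vertices, so all these functions are nonnegative on $Q$ when $C$ is large.

By (10), their values at the points of $Q$ belonging to the sets $J$ form the matrix $CD+S^1-U$. This matrix is admissible by Proposition 2(a), and hence so is $CD+S^1$.

*Case 2. Columns in which $i\not\prec j$ for some $i\in J$ and $j\in H\setminus J$.*

Choose such a pair for each column. There are successive members $t^-<t^+$ of $T_0\cup\{0,n\}$ with $\pi_i\cup\pi_j\subseteq(t^-,t^+]$. Since $t^+-t^-\ge2\tau$, they are not the two ends of one block. So no member of $T$ lies strictly between them. Put

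$$E^-=\{l:\min\pi_l\le t^-\},\qquad E^+=\{l:\max\pi_l>t^+\},\qquad Y=\sum_{l\in E^-}(1-z_l)+\sum_{l\in E^+}z_l .$$

If $l\in E^-$, then $l\prec l'$ for every $l'\in\{i\}\cup(H\setminus J)$. By (5), the corresponding terms of $V$ add up to

$$(1-z_l)\Big(1+\sum_{l'\in J\setminus\{i\}}(1-z_{l'})\Big).$$

If $l\in E^+$, then $l'\prec l$ for every $l'\in J\cup\{j\}$. The corresponding terms add up to

$$z_l\Big(1+\sum_{l'\in H\setminus(J\cup\{j\})}z_{l'}\Big).$$

Each term of $V$ has been used at most twice. So each column of $2V-Y$ is a sum of products of two literals, and it suffices to treat $CY+S^1$ for large $C$.

Let $g=g_{c^1}$, and let $\hat g$ interpolate $g$ linearly between successive members of $T_0\cup\{0,n\}$. Then $\hat g\ge g$, with equality on $[t^-,t^+]$. Since $\hat g$ is convex and vanishes on $[0,\min T]$, it equals $g_{\hat c}$ for some $\hat c\ge0$ with breakpoints in $T_0$. Let $x$ and $\hat x$ be the vertices of $P[c^1]$ and $P[\hat c]$ given by $\pi$. Then

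$$CY+S^1=S[\hat c]+\big(\hat g(n_I)-g(n_I)\big)+\big[CY+(x-\hat x)^Tz\big].$$

The first term is admissible. The second is nonnegative and depends only on the row.

For the bracket, consider any $I\subseteq[p]$ with $Y=0$. The parts indexed by $I$ cover $\{1,\dots,t^-\}$ and lie in $\{1,\dots,t^+\}$. Both lists are constant on $(t^-,t^+]$, so

$$x(I)=g(n_I)=\hat g(n_I)=\hat x(I).$$

At all other 0–1 points, $Y\ge1$. Thus for large $C$ the bracket is nonnegative on the whole cube, and so it is elementary. □

*Proof of Theorem 3.* By Lemma 2(b), we may assume that the $k\le2\min\{d,\sigma\}$ breakpoints are subset sums. The case $k=0$ is trivial. Apply Lemma 3 with $m=\lceil k^{1/3}\rceil$, so that each resulting set has $O(k^{2/3})$ blocks. Apply Lemma 7 to each set, and let $c$ be the sum of the vectors obtained.

Then $c$ is integral and has the original set of breakpoints. By Lemma 2(a), $P[c]$ is normally equivalent to $P^\theta$. By (4) and Proposition 2(b), $\operatorname{xc}(P[c])\le p^{O(1)}k^{1/3}$. □

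*Proof of Corollary 1.* The upper bounds follow from Theorems 1 and 3, since $\sigma<2^p$. The lower bounds follow from Theorem 2(a) for the binary shape and from Theorem 4, both with $d=2^p$. □

## Appendix

*Proof of Proposition 4.* Let $P$ have positive dimension. Regard it as full-dimensional in its affine hull and represent it as in (2). Let $M'$ consist of the columns of $M$ belonging to the coordinates that are projected away. Call a set $G$ of rows *visible* if it has both of the following properties:

(a) $G$ is the zero set of $w-Mu$ for some $u\in Q$;

(b) $G$ is the support of some $\lambda\ge0$ with $\lambda^TM'=0$.

The preimage of a nonempty face of $P$ is the optimal face of $Q$ for an objective involving only retained coordinates. By strict complementarity, the set of rows that are tight throughout this face is visible. Conversely, if $G$ is visible, then $\lambda^TMu\le\lambda^Tw$ involves only retained coordinates, and it is tight precisely on the face of $Q$ with equality set $G$. So the visible sets, ordered by reverse inclusion, form the poset of nonempty faces of $P$.

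Since $Q$ is bounded and full-dimensional, the sets in (a) are the zero sets of the nonzero nonnegative vectors in the column space of $(M,w)$. The signs of the minors of a matrix determine the sign vectors in its column space and in the orthogonal complement [4, Sect. 3.5]. Applying this to $(M,w)$ and to $M'$, we see that the dimensions and the signs of the minors of $(M,w)$ determine the type of $P$.

By Warren's theorem [25], in the form allowing zero signs [2], $s$ real polynomials of degree at most $\Delta\ge1$ in $\ell$ variables have at most $(22\Delta s)^\ell$ sign patterns. Here $s\le2^{2r}$, $\Delta\le r$ and $\ell\le r^2$, which gives $2^{O(r^3)}$ patterns. There are at most $r^3$ choices for the number of rows and the two dimensions, and the bound follows. □
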